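# Input-output processes with nearly indistinguishable pasts and maximal quantum structural complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum models save memory by storing pasts with similar futures in overlapping states. How similar must the futures be to guarantee a saving? We exhibit input-output processes with $n$ causal states whose futures lie within trace distance $2/(n-2)$ of each other under every input strategy. Every exact quantum model of them has memory entropy at least $\log n$ in the worst case over stationary inputs. This equals the classical cost, and it holds for mixed, history-dependent and infinite-dimensional memories. Yet a quantum message of entropy $O(\log n/\sqrt n)$ lets a receiver with unlimited memory take over the simulation. For processes in which each input either reveals nothing about the state or overwrites it, we find the largest memory cost and the largest message cost at every distinguishability $\delta$. The first is determined up to a factor $1-O(\log n/n)$, and the second up to $O(\log\log n)$ bits. Their thresholds lie at $\delta\sim1/n$ and $\delta\sim1/\sqrt n$ respectively.

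---

A model of a system must remember enough of the past to reproduce the future. Computational mechanics identifies what a classical predictor has to keep, namely the causal state [1]. For systems that respond to input, the resulting model is the $\varepsilon$-transducer [2]. It stores two causal states in perfectly distinguishable configurations, however little their futures differ.

Quantum models can avoid this expense [3]. Thompson, Garner, Vedral and Gu extended the saving to input-output processes [4]. In their example, the actively perturbed coin, the quantum memory vanishes as the futures of its two causal states approach each other. They also suggested viewing a model as a message, by which one party enables another to continue a process.

Without inputs, similar futures always give a small memory. There are models whose overlaps equal the fidelities of the conditional futures [5, 6]. If all $n$ futures lie within trace distance $\delta\le1/2$ of each other, the stationary memory of such a model has an eigenvalue of at least $1-\delta$. Its entropy is then at most $h(\delta)+\delta\log n$, where $h$ is the binary entropy. Sundar *et al.* recently proved a related bound in terms of excess entropy [7]. They also found expensive processes that look random over any fixed window, but these have pasts that the complete future distinguishes perfectly.

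With inputs, less is known. Elliott *et al.* bounded memory overlaps by the fidelities of futures, and showed that this bound need not be attained [8]. Excess entropy gives another lower bound on memory [9]. Both arguments use only that the stored state can generate the future, so they apply equally to messages.

Here we ask how much quantum memory a process can require when *no* experiment distinguishes *any* two of its pasts well. It can require the full classical $\log n$ bits, even though a message of vanishing entropy suffices. Almost the whole cost then comes from keeping the memory up to date.

## Framework

We consider processes with finite alphabets and $n$ causal states. In state $s$, input $x$ produces output $y$ with probability $P(y|x,s)$, and the state becomes $\lambda(s,x,y)$. Input processes $X$ are stationary, and such that the past $\overleftarrow z$ of inputs and outputs almost surely determines the state. The entropy of the state is $C_X$, and $\overline C=\sup_XC_X$ is the structural complexity. Logarithms are to base 2.

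An input strategy $F$ chooses each input from the record so far. Let $P_{s,F}$ be the law of the entire future output when $F$ is applied from state $s$. The *distinguishability* of the process is

$$\delta=\max_{s,s'}\ \sup_F\ D[P_{s,F},P_{s',F}],$$

where $D$ is the trace distance.

**Memories and Messages.** A quantum model assigns a density operator $\rho_{\overleftarrow z}$ to each past. On every input it must produce the correct output statistics and update its memory to the state assigned to the new past. We write $Q_X$ for the infimum of the stationary memory entropy over *all* models. The quantum structural complexity is $\overline Q=\sup_XQ_X$.

A message also assigns a state to each past, but is used only once. From it, a receiver with unlimited memory must reproduce the whole future behaviour. The corresponding costs are $M_X$ and $\overline M$. Every model supplies a message, so $M_X\le Q_X\le C_X$. For deterministic classical encodings the two problems have the same solution, because the causal state can be updated recursively.

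**Read-Once Processes.** Call an input $x$ *silent* if $P(y|x,s)$ does not depend on $s$, and *overwriting* if $\lambda(s,x,y)$ does not depend on $s$. A process is *read-once* if every input is of one of these two kinds. The actively perturbed coin is an instance.

**Example.** Our main example is a *shell game* with parameters $m$, $\ell\le m/2$ and $0<a\le1$. A ball lies under one of $m$ cups. For $i=1,\dots,\ell$, cups $2i-1$ and $2i$ form pair $i$. Every input ends with an *announcement* $\gamma\in\{0,1\}^\ell$ of pairs that may be swapped at the next step. Let $\pi_\gamma$ be the permutation that swaps the pairs with $\gamma_i=1$. Suppose the ball is at $b$ and the last announcement was $\gamma$. There are two kinds of input.

- A *shuffle* $(k,g,\gamma')$ consists of a bit, a permutation of the cups and a new announcement. The announced swaps are carried out if $k=1$, and then $g$ is applied. The ball thus moves to $g\pi_\gamma^kb$. The output is a blank symbol $\perp$.
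- A *query* $(b',\gamma')$ outputs a uniformly random *empty* cup with probability $a$, and $\perp$ otherwise. The ball is then placed at $b'$.

The future depends only on $b$ and, if $b$ belongs to pair $i$, on $\gamma_i$. A query distinguishes different cups, and a shuffle with $k=1$ turns different values of $\gamma_i$ into different cups. There are therefore $n=m+2\ell$ causal states. The process is read-once. Only the first query carries information about the initial state, so $\delta=a/(m-1)$.

Let $X_u$ be the i.i.d. input that queries with probability $u>0$ and shuffles otherwise, with all parameters uniformly random. The cup and the last announcement are then uniform and independent. For every $u$,

$$C_{X_u}=C_*:=\log m+2\ell/m .$$

## Results

Define $\phi(a,C)=\min\{h(a)+aC,\;C\}$ for $0\le a\le1$, and $\phi(a,C)=C$ for $a>1$. The term $h(a)+aC$ is the entropy of a register that holds a variable of entropy $C$ with probability $a$ and is otherwise blank. When queries are rare, no quantum model of the shell game improves on such classical registers.

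**Theorem 1.** *Let $m\ge8$, $1+\log m\le\ell\le m/2$ and $0<a\le1$. Then the shell game satisfies*

$$\lim_{u\to0}Q_{X_u}=\phi(a,C_*).$$

Taking $a=1$ and $\ell=m/2$ gives the separation announced above. It does not depend on having a large input alphabet.

**Corollary 2.** *For every $n\ge16$ divisible by four, there is a read-once process with five inputs and $n$ causal states for which*

$$\delta=\frac2{n-2},\qquad \overline Q=\overline C=\log n,\qquad \overline M=O\!\left(\frac{\log n}{\sqrt n}\right).$$

Among read-once processes, shell games are asymptotically the worst case for memory at every $\delta$. Let $Q_{\max}(n,\delta)$ and $M_{\max}(n,\delta)$ be the suprema of $\overline Q$ and $\overline M$ over read-once processes with at most $n$ causal states and distinguishability at most $\delta$.

**Theorem 3.** *Let $n\ge32$ and $0<\delta\le1$.*

1. *Memories: uniformly in $\delta$,*
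$$1-O\!\left(\frac{\log n}n\right)\le\frac{Q_{\max}(n,\delta)}{\phi\big((n-1)\delta,\log n\big)}\le1 .$$
2. *Messages:*
$$-3\le M_{\max}(n,\delta)-\log(1+n\delta^2)\le2\log\log n+12 .$$
*If $\theta=10\delta\sqrt n\le1/2$, then also $M_{\max}(n,\delta)\le h(\theta)+\theta\log n$.*

For instance, put $\delta=n^{-\alpha}$ with $0<\alpha<1$, and measure costs as a fraction of $\log n$. Without inputs this fraction tends to $0$. For read-once processes its largest value tends to $\max\{0,1-2\alpha\}$ for messages, and to $1$ for memories.

**Example Revisited.** Take $a=1$. Naming an empty cup is a state exclusion task [10], and such tasks can be solved with very little quantum information [11]. The states

$$|\psi_b\rangle=\frac1{\sqrt{m-1}}\sum_{y\ne b}|y\rangle$$

answer a query when measured, and they are nearly parallel. A model can store $|\gamma\rangle|\psi_b\rangle$, apply $g\pi_\gamma^k$ unitarily, and then overwrite $\gamma$. Hence

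$$Q_{X_u}\le\ell+h(1/m)+(\log m)/m .$$

With no pairs, quantum theory makes the game almost free. The proof of Theorem 1 also gives $\liminf_{u\to0}Q_{X_u}\ge\min\{\ell,C_*\}$ for all $m\ge8$ and $\ell\le m/2$. Each pair thus costs the $\varepsilon$-transducer only $2/m$ bits, but costs the best quantum model essentially a full bit, until the advantage is gone.

The mechanism is as follows. Shuffles supply no information about the ball, so a stationary memory cannot afford to lose any during them. We show that this forces the memory to split into classical sectors. A sector that distinguishes the two cups of a pair, however faintly, must record that pair's announcement exactly. A sector that distinguishes all cups therefore pays $\ell$ bits. One that distinguishes only some cups must track which they are as they are shuffled. One that distinguishes none cannot name an empty cup.

Theorem 1 conflicts with two earlier statements. Theorem 1 of [4] and Sec. IV of [8] both assert that the pure causal-state encodings constructed there are non-orthogonal whenever some pair of causal states cannot be distinguished perfectly. For $a=1$ and $\ell=m/2$, any such encoding would save a fixed amount of entropy for all $u$, which is impossible. The argument in [4] assumes that the transducer synchronizes under the chosen input strategy, and this fails under an endless sequence of shuffles. Our proofs use neither statement, nor the reductions to causal-state encodings given in those works.

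**Future Directions.** Our upper bounds concern read-once processes. We do not know whether general processes can have $\overline Q\approx\log n$ with $\delta$ far below $1/n$. The proof of Theorem 1 also uses compactness, and so gives no rate of convergence in $u$. A rate would tell us how rare queries must be before the quantum advantage becomes negligible.

## Discussion

The usual account of quantum memory savings considers one moment at a time, and asks how much the present state must reveal about the future. That account describes messages. A model must also turn its present state into the next one for whichever input arrives. Bisio *et al.* showed that memory dimensions at different steps of a finite protocol cannot always be minimized together [12]. For stationary entropy, we find that the updating requirement can raise the cost from nearly zero to the full classical value. No lower bound that also applies to messages can detect this.

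Our main tool is the structure of quantum Markov chains [13, 14], which is closely related to the Koashi–Imoto decomposition [15]. Loomis and Crutchfield used structure of this kind to study thermodynamically efficient generators [16]. We assume no efficiency. The equality conditions arise from stationarity when queries become rare.

## Methods

**Definitions.** A quantum model consists of a system $\Xi$ with separable Hilbert space, a measurable assignment $\overleftarrow z\mapsto\rho_{\overleftarrow z}$, and completely positive maps $\mathcal M_{y|x}$. Each $\Phi_x=\sum_y\mathcal M_{y|x}$ preserves the trace, and

$$\mathcal M_{y|x}(\rho_{\overleftarrow z})=P(y|x,\overleftarrow z)\,\rho_{\overleftarrow zxy}$$

for every past that determines a causal state. This is the general definition of [4]. The cost under $X$ is the von Neumann entropy $S(\mathbb E\rho_{\overleftarrow z})$. A message has the same cost function, but its receiver may use any sequence of instruments on any additional systems.

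We write $I$ for quantum mutual information. A family of self-adjoint operators is *irreducible* if it has no common closed invariant subspace other than zero and the whole space.

We use the following theorem of Jenčová and Petz [14, Theorem 8], which extends [13] to separable spaces. Let $\omega_{B\Xi R}$ be a faithful state whose entropy and marginal entropies are finite. If $I(B:R|\Xi)=0$, then $\Xi=\bigoplus_t\Xi^L_t\otimes\Xi^R_t$ and $\omega=\bigoplus_tp_t\,\omega_{B\Xi_t^L}\otimes\omega_{\Xi_t^RR}$.

**Lemma 4.** *Let $B$ and $R$ be finite classical variables, and let $\sum_{b,r}|b,r\rangle\langle b,r|\otimes\tau_{br}$ be a state with $S(\Xi)<\infty$ and $I(B:R|\Xi)=0$. Suppose that $\tau_{br}=\bigoplus_j\tau^j_{br}$, where each family $\{\tau^j_{br}\}_{b,r}$ is nonzero and irreducible. Then each block has a tensor factorization in which $\tau^j_{br}=\alpha_b\otimes\beta_r$ with $\alpha_b,\beta_r\ge0$.*

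*Proof.* The conditional mutual information is the weighted average of its values on the blocks, so it vanishes on each. Fix a block. By irreducibility, $\sum_{b,r}\tau_{br}^j$ has no kernel.

Independently replace each of $B$ and $R$ by a uniform symbol with probability $1/2$. This makes the state faithful and keeps $I(B:R|\Xi)=0$. It acts by an invertible linear map on each index, so the family stays irreducible. The decomposition above therefore has a single summand. Taking diagonal entries in $B$ and $R$ gives a product form, which survives inverting the two linear maps.

The sums $\sum_b\alpha_b$ and $\sum_r\beta_r$ are unchanged by the inversion, so they are positive and nonzero. Since $\alpha_b\otimes\sum_r\beta_r\ge0$, each $\alpha_b$ is positive, and likewise each $\beta_r$. ∎

**Proof of Theorem 1.** For the upper bound, use either the $\varepsilon$-transducer or the model

$$\rho_s=(1-a)|\varnothing\rangle\langle\varnothing|+a|s\rangle\langle s|. \tag{1}$$

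A shuffle updates $|s\rangle$ and fixes the blank state $|\varnothing\rangle$. On a query, $|\varnothing\rangle$ outputs $\perp$ and $|s\rangle$ names a random empty cup, after which the new memory state is prepared. The entropy is $h(a)+aC_*$.

The lower bound has five steps. We **A.** pass to a limit without queries, **B.** find Markov chains in it, **C.** show that sectors record announcements, **D.** show that sectors follow the shuffles, and **E.** count them.

*Step **A.*** Fix a model driven by $X_u$. Let $B$ be the current cup and $\Gamma$ the last announcement. Put

$$\sigma_{b\gamma}=\mathbb E\big[\rho_{\overleftarrow z}\,\mathbf 1\{B=b,\Gamma=\gamma\}\big],\qquad\sigma=\sum_{b,\gamma}\sigma_{b\gamma}.$$

All $\sigma_{b\gamma}$ have the same trace. By stationarity,

$$\sigma_{b'\gamma'}=\frac1{2^{\ell+1}m!}\sum_{k,g,\gamma}\Phi_{k,g,\gamma'}\big(\sigma_{\pi_\gamma^kg^{-1}b',\,\gamma}\big) \tag{2}$$

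holds up to an error of trace norm at most $2u$. Any fixed query defines a POVM $\{E_1,\dots,E_m,E_\perp\}$ with

$$\operatorname{tr}E_b\sigma_{b\gamma}=0,\qquad\operatorname{tr}E_\perp\sigma=1-a. \tag{3}$$

Let $L=\liminf_{u\to0}Q_{X_u}$, which is finite. Choose a sequence $u\to0$ and models whose entropies tend to $L$ and are bounded by some $L'$. Enlarge each memory so that $\sigma$ has an infinite-dimensional kernel, extending the operations arbitrarily. Identify all the memories with one space with basis $e_1,e_2,\dots$, placing the nonzero eigenvalues of $\sigma$ in decreasing order on $e_1,e_3,\dots$.

The $t$-th eigenvalue is at most $1/t$. The weight of $\sigma$ outside the first $2d$ basis vectors is therefore at most $L'/\log d$. Each $\sigma_{b\gamma}\le\sigma$ is then within $2\sqrt{L'/\log d}$ in trace norm of its compression to those vectors. Along a subsequence, all $\sigma_{b\gamma}$ thus converge in trace norm.

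Along a further subsequence, every matrix element of each $E_y$ and each $\Phi_x(|e_s\rangle\langle e_t|)$ converges. The limiting $E_y$ form a POVM. The limiting $\Phi_x$ extend to completely positive maps that do not increase the trace. All maps involved are trace-norm contractions, so (2) passes to the limit entry by entry, now with no error. Equation (3) passes to the limit as well.

Summing (2) over $b',\gamma'$ shows that $\sigma$ is the average of $\Phi_x(\sigma)$ over all shuffles $x$. Each such $\Phi_x$ therefore restricts to a trace-preserving map on the support of $\sigma$. We restrict everything to that support. Entropy is lower semicontinuous, so $S(\sigma)\le L$. It remains to show that (2) and (3) imply $S(\sigma)\ge\phi(a,C_*)$.

*Step **B.*** The $\sigma_{b\gamma}$ are compact and self-adjoint, with no common kernel. The space is thus a countable orthogonal sum of subspaces on which they act irreducibly [17]. We call these *sectors* and write $\sigma_{b\gamma}=\bigoplus_j\sigma^j_{b\gamma}$. The sector label $J$ can be measured without disturbing any $\sigma_{b\gamma}$, and $H(J)\le S(\sigma)$. We follow each $\Phi_x$ by dephasing between sectors, which preserves (2).

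Measure $J$ and apply an independent, uniformly random shuffle $T=(K,G,\Gamma')$. Call the resulting memory $\Xi'$. Put $B_0=B$, $B_1=\pi_\Gamma B$ and $B'=GB_K$. Equation (2) says that $B'\Gamma'\Xi'$ has the same state as $B\Gamma\Xi$. Hence

$$
\begin{aligned}
I(B:\Xi\Gamma)&=I(B':\Xi'\Gamma')\le I(B':\Xi'JT)\\
&\le\tfrac12\sum_{k=0}^1I(B_k:\Xi)\le\tfrac12\sum_{k=0}^1I(B_k:\Xi\Gamma)=I(B:\Xi\Gamma).
\end{aligned}
$$

For the second inequality, note that $B'$ is independent of $T$. Given $T$, it is a relabelling of $B_K$, while $\Xi'J$ is the output of a channel acting on $\Xi$. For the last equality, $B_k$ is independent of $\Gamma$, and given $\Gamma$ it is a relabelling of $B$.

Every inequality is therefore tight. In particular,

$$I(B_0:\Gamma|\Xi)=I(B_1:\Gamma|\Xi)=0. \tag{4}$$

It follows that $I(B':\Xi')=I(B:\Xi)=I(B:\Xi\Gamma)=I(B':\Xi'JT)$, and so

$$I(B':JT|\Xi')=0. \tag{5}$$

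*Step **C.*** Define a partition $\Pi_j$ of the cups by placing $b$ and $b'$ in the same class when $\sigma^j_{b\gamma}=\sigma^j_{b'\gamma}$ for all $\gamma$. We claim that if $\Pi_j$ separates pair $i$, then all announcements occurring in sector $j$ have the same bit $\gamma_i$.

Let $p_j>0$ be the probability of the sector. Put $\Delta_\gamma=\sigma^j_{2i-1,\gamma}-\sigma^j_{2i,\gamma}$ and

$$U=\sum_\gamma\Delta_\gamma,\qquad V=\sum_\gamma(-1)^{\gamma_i}\Delta_\gamma,\qquad Z=\sum_{b,\gamma}(-1)^{\gamma_i}\sigma^j_{b\gamma}.$$

By (4) and Lemma 4, $\sigma^j_{b\gamma}=\alpha_b\otimes\beta_\gamma$. The trace norm is multiplicative on tensor products, so

$$p_j\|V\|_1=\|U\|_1\|Z\|_1 .$$

Replacing $B_0$ by $B_1$ replaces $\sigma^j_{b\gamma}$ by $\sigma^j_{\pi_\gamma b,\gamma}$. This exchanges $U$ and $V$, and fixes $Z$ and $p_j$. Lemma 4 applies again, possibly with a different factorization, and gives

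$$p_j\|U\|_1=\|V\|_1\|Z\|_1 .$$

Since the pair is separated, $\alpha_{2i-1}\ne\alpha_{2i}$, and so $U\neq0$. The two identities now force $\|Z\|_1=p_j$.

The operator $Z$ is the difference of two positive operators, one for each value of $\gamma_i$, whose traces sum to $p_j$. They must therefore have orthogonal supports. Each $\sigma^j_{b\gamma}$ is supported in one of the two, so both supports are invariant. By irreducibility one of them is zero, which proves the claim.

*Step **D.*** Let $W=G\pi_\Gamma^K\Pi_J$ be the image of the partition under the shuffle. Swapping a pair that lies within a class does not change a partition. By Step C, $W$ is thus a function of $(J,K,G)$. Equation (5) then gives $I(B':\Gamma'W|\Xi')=0$.

Let $\tau_{b'\gamma'w}$ be the unnormalized state of $\Xi'$ on the event $(B',\Gamma',W)=(b',\gamma',w)$:

$$\tau_{b'\gamma'w}=\frac1{2^{\ell+1}m!}\sum_{j,k,g,\gamma:\ g\pi_\gamma^k\Pi_j=w}\Phi_{k,g,\gamma'}\big(\sigma^j_{\pi_\gamma^kg^{-1}b',\,\gamma}\big).$$

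By the definition of $\Pi_j$, this depends on $b'$ only through its class in $w$. These operators are block diagonal in the sectors. They are irreducible on each sector, because summing over $w$ gives $\sigma_{b'\gamma'}$. In each sector $j'$, Lemma 4 therefore yields $\tau^{j'}_{b'\gamma'w}=\alpha_{b'}\otimes\beta_{\gamma'w}$.

Let $J'$ be the sector of $\Xi'$, and suppose that $(J',W)=(j',w)$ has positive probability. Then some $\beta_{\gamma'w}$ is nonzero, so $\alpha_{b'}$ is constant on the classes of $w$. Hence so is $\sigma^{j'}_{b'\gamma'}$, for every $\gamma'$. Thus $\Pi_{J'}$ is almost surely equal to or coarser than $W$.

However, $W$ has as many classes as $\Pi_J$, and $J'$ has the same law as $J$. The expected numbers of classes of $\Pi_{J'}$ and $W$ agree, so $\Pi_{J'}=W$ almost surely.

It follows that $(\Pi_J,\Gamma)$ has the same law as $(W,\Gamma')$. Now $G$ and $\Gamma'$ are uniform, and independent of each other and of $(J,K,\Gamma)$. So $\Pi_J$ is independent of $\Gamma$, and its law is invariant under all permutations of the cups.

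*Step **E.*** Let $\operatorname{sep}(\Pi)$ be the number of pairs that $\Pi$ separates. The label $J$ determines $\Pi_J$ and, by Step C, the corresponding $\operatorname{sep}(\Pi_J)$ bits of $\Gamma$. By Step D these bits are uniform given $\Pi_J$. Hence

$$S(\sigma)\ge H(\Pi_J)+\mathbb E\operatorname{sep}(\Pi_J). \tag{6}$$

Conditioned on its orbit $O$ under permutations, $\Pi_J$ is uniform on $O$. We claim that

$$\log|O|+\mathbb E[\operatorname{sep}\,|\,O]\ge C_*$$

unless $O$ consists of the trivial partition with one class. Note that $C_*\le\log(2m)$.

- For one cup against all the rest, the left side is $\log m+2\ell/m=C_*$.
- For the partition into single cups, it is $\ell\ge\log(2m)$. This is the only use of the lower bound on $\ell$.
- Every other nontrivial orbit has $|O|\ge2m$.

To check the last case, suppose first that the classes have different sizes. Let $t\le m-2$ be the number of cups in classes of the smallest size. If $t\ge2$, then $|O|\ge\binom m2\ge2m$. If $t=1$, each of the $m$ choices for the single cup leaves at least two arrangements of the other classes. Suppose instead that all classes have size $t$, with $2\le t\le m/2$. Then $|O|\ge(m-1)(m-3)$ if $t=2$, and $|O|\ge\binom{m-1}{t-1}\ge\binom{m-1}2$ otherwise. Both are at least $2m$ for $m\ge8$.

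Let $p$ be the probability that $\Pi_J$ is nontrivial. The orbit has entropy at least $h(p)$, so (6) gives $S(\sigma)\ge h(p)+pC_*$.

In a sector with trivial partition, (3) gives $\operatorname{tr}E_y\sigma^j_{b\gamma}=\operatorname{tr}E_y\sigma^j_{y\gamma}=0$ for every cup $y$. Such a sector always outputs $\perp$, so $p\ge a$. The concave function $h(p)+pC_*$ attains its minimum on $[a,1]$ at an endpoint. Therefore $S(\sigma)\ge\phi(a,C_*)$. ∎

**Proof of Theorem 3 for Memories.** Put $a=(n-1)\delta$. The $\varepsilon$-transducer costs at most $\log n$, so assume $a<1$. For any input $x$ and a fixed state $s_1$,

$$\sum_y\min_sP(y|x,s)\ge1-\sum_{s\ne s_1}D[P(\cdot|x,s_1),P(\cdot|x,s)]\ge1-a .$$

We can thus write $P(\cdot|x,s)=(1-a)\mu_x+a\nu_{x,s}$ for probability distributions $\mu_x$ and $\nu_{x,s}$. This is Doeblin's splitting.

Use the memory states (1). On a silent input, draw $y$ from its common law, update $|s\rangle$ and fix $|\varnothing\rangle$. On an overwriting input, draw $y$ from $\mu_x$ if the memory is blank, and from $\nu_{x,s}$ if it holds $s$. The new causal state is then known, and its memory state can be prepared. This model has entropy at most $h(a)+a\log n$.

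For the lower bound, take the shell game with $\ell=\lceil1+\log n\rceil$, $m=n-2\ell$ and $a=\min\{1,(m-1)\delta\}$. Theorem 1 applies because $n\ge32$. In each argument, $\phi$ is nonnegative, nondecreasing and concave. Hence

$$\overline Q\ge\phi\big((m-1)\delta,\log m\big)\ge\frac{m-1}{n-1}\,\frac{\log m}{\log n}\;\phi\big((n-1)\delta,\log n\big).$$

The prefactor is $1-O(\log n/n)$. ∎

**Proof of Theorem 3 for Messages.** We first show that one fixed set of quantum states can simulate every sufficiently weak classical experiment.

**Lemma 5.** *Let $0<\eta=\delta\sqrt N\le1/20$ and $\theta=10\eta$. For $s=1,\dots,N$, put $|\chi_s\rangle=\sqrt{1-\theta}\,|0\rangle+\sqrt\theta\,|s\rangle$. If $P_1,\dots,P_N$ are distributions on a finite set with pairwise trace distance at most $\delta$, then some POVM has $\langle\chi_s|E_y|\chi_s\rangle=P_s(y)$ for all $s,y$.*

*Proof.* Let $\Psi$ have columns $|\chi_s\rangle$, and let $A=\Psi^\dagger\Psi$ be the Gram matrix, which is invertible. It suffices to find positive semidefinite matrices $A_y$ with diagonal entries $P_s(y)$ and sum $A$. Then $E_y=\Psi A^{-1}A_yA^{-1}\Psi^\dagger$ is the required POVM on the span of the states.

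On the support of $P_1$, put $\zeta_s=\max\{0,1-P_s/P_1\}$. Its mean under $P_1$ is at most $\delta$. By Markov's inequality, the event $\sum_s\zeta_s\le\sqrt N$ has probability at least $1-\eta$. Let $\nu$ be $P_1$ conditioned on this event. Put $\bar\zeta_s=\mathbb E_\nu\zeta_s\le2\delta$ and $v_s=(1-\zeta_s)/(1-\bar\zeta_s)$. Since $P_1(1-\zeta_s)^2\le P_s$ and $\delta\le\eta$,

$$\nu(y)v_s(y)^2\le\frac{P_s(y)}{(1-\eta)(1-2\delta)^2}\le\frac{P_s(y)}{1-5\eta}.$$

The $v_s$ have mean one under $\nu$. Their covariances $\Sigma_{st}=\mathbb E_\nu v_sv_t-1$ satisfy

$$\sum_t|\Sigma_{st}|\le\frac{\sum_t(\mathbb E_\nu\zeta_s\zeta_t+\bar\zeta_s\bar\zeta_t)}{(1-2\delta)^2}\le\frac{2\sqrt N\,\bar\zeta_s}{(1-2\delta)^2}\le5\eta .$$

We cancel these covariances one pair at a time. Let $\mu_{st}$ be the normalization of $\min(P_s,P_t)$, so that $\mu_{st}\le\min(P_s,P_t)/(1-\delta)$. Let the vector $d_{st}$ have entry $1$ at $s$, entry $-\operatorname{sgn}\Sigma_{st}$ at $t$, and zeros elsewhere. Set

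$$A_y^0=(1-\theta)\Big[\nu(y)\,v(y)v(y)^{\mathsf T}+\sum_{s<t}|\Sigma_{st}|\,\mu_{st}(y)\,d_{st}d_{st}^{\mathsf T}\Big],$$

where the first term is zero if $\nu(y)=0$. Every off-diagonal entry of $\sum_yA_y^0$ equals $1-\theta$, as in $A$. Also

$$(A^0_y)_{ss}\le\frac{(1-10\eta)(1+5\eta)}{1-5\eta}P_s(y)\le P_s(y).$$

Raising each diagonal entry to $P_s(y)$ gives $A_y$. ∎

*Upper bounds.* The receiver answers silent inputs unaided, and records the map from the initial state to the current one. At the first overwriting input, the required output distributions, indexed by the initial state, are pairwise within $\delta$. If $\delta\sqrt n\le1/20$, Lemma 5 lets the receiver sample the output from the message $|\chi_s\rangle$. From then on the state is known. Dephasing cannot decrease entropy, so the message costs at most $h(\theta)+\theta\log n$.

For general $\delta$, divide the states into $\lceil n/N\rceil$ groups of size at most $N=\max\{1,\lfloor(20\delta\log n)^{-2}\rfloor\}$. Send the group classically, and use Lemma 5 within each group of more than one state. Such a group has $\theta\le1/(2\log n)$, so the quantum part costs at most $3/2$. There are at most $1+800n\delta^2\log^2n$ groups. The total is at most $\log(1+n\delta^2)+2\log\log n+12$.

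*Lower bound.* Let $r=\lceil1/\delta\rceil+1$. Consider the process with states $1,\dots,n$ whose inputs are pairs $(f,s')$, where $f:\{1,\dots,n\}\to\{1,\dots,r\}$. In state $s$ it outputs a uniformly random $y\ne f(s)$ and moves to $s'$. It is read-once, with distinguishability $1/(r-1)\le\delta$.

Drive it with uniform i.i.d. inputs. Let $\rho_s$ be the average message given state $s$, and let $\rho=\frac1n\sum_s\rho_s$. Let $v$ be a unit eigenvector for the largest eigenvalue $\kappa$ of $\rho$.

For each $f$, the receiver has a POVM with $E_y\rho_s=0$ whenever $f(s)=y$. The vector $w_y=\frac rn\sum_{s:f(s)=y}\rho_sv$ therefore satisfies $E_yw_y=0$, and

$$\kappa^2=\sum_y\langle\kappa v-w_y|E_y|\kappa v-w_y\rangle\le\sum_y\|\kappa v-w_y\|^2 .$$

For uniformly random $f$, the vector $w_y$ is a sum of independent terms and has mean $\kappa v$. Thus

$$\mathbb E\|\kappa v-w_y\|^2=\frac{r-1}{n^2}\sum_s\|\rho_sv\|^2\le\frac{(r-1)\kappa}n .$$

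It follows that $\kappa\le r(r-1)/n\le6/(n\delta^2)$. Since also $\kappa\le1$, we have $\kappa\le7/(1+n\delta^2)$. Hence $S(\rho)\ge-\log\kappa\ge\log(1+n\delta^2)-3$. ∎

**Proof of Corollary 2.** Start from the shell game with $m=n/2$, $\ell=n/4$ and $a=1$, for which $C_*=\log n$. Keep its states and keep one of its queries. Replace all other inputs by four that output $\perp$. One is a pause, which leaves the state unchanged. The others are a cycle of all states, a transposition of two neighbours in that cycle, and a map that merges two states and fixes the rest. These three generate all maps of the state set.

The new process is read-once, with $n$ causal states and $\delta=1/(m-1)=2/(n-2)$. Theorem 3 gives the bound on $\overline M$.

Every input of the shell game is implemented by a word in the five inputs. By padding with pauses, all these words have a common length $L_0$. Encode $X_u$ word by word, append $N$ pauses to each word, and choose the time origin uniformly within a period. This defines a stationary input $X'$.

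Take any model of the new process, and observe it only at the $t$-th pause after each word. For each $t=1,\dots,N$, this is a model of the shell game driven by $X_u$. Its average state therefore has entropy at least $Q_{X_u}$. By concavity of entropy,

$$Q_{X'}\ge\frac N{N+L_0}\,Q_{X_u}.$$

Letting $N\to\infty$ and $u\to0$, Theorem 1 gives $\overline Q\ge\log n$. Finally, $\overline Q\le\overline C\le\log n$. ∎
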